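# A short proof of the sampling ratios of the local time method

Claude

*Autonomous unpublished manuscript*

## Abstract

The local time method is a sequential policy for finding the simulation alternative whose mean is closest to a target. For finitely many alternatives with independent normal priors and normal output of known variance, Ryzhov showed that the method allocates its budget asymptotically in proportion to each alternative's variance divided by its squared distance from the target. We give a short, self-contained proof. A single two-sided inequality yields both the consistency of the method and its sampling ratios, and the only probabilistic limit theorem required is the strong law of large numbers. The argument applies on every sample path whose output averages converge, for any pair of alternatives that are not both exactly on target. When some alternative is exactly on target and the output is i.i.d. with finite variance, we also find the constant in the logarithmic growth of the off-target sample sizes.

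## 1 Introduction

A decision-maker who calibrates a simulation model must choose, from finitely many candidates, the one whose mean output is nearest to a given value $c$. Ryzhov (2016a, 2018) formalized this task as *targeting and selection* and proposed the local time method (LTM) for allocating the simulation budget. The main theoretical result on the LTM describes its long-run allocation. Suppose that alternative $x$ has a normal prior on its mean $\mu_x$ and normal output with known variance $\lambda_x^2$, independently across alternatives. If $N_x^n$ counts the simulations of $x$ among the first $n$, then

$$
\lim_{n\to\infty}\frac{N_x^n}{N_y^n}=\frac{\lambda_x^2(\mu_y-c)^2}{\lambda_y^2(\mu_x-c)^2}\qquad\text{almost surely, for all }x,y. \tag{1}
$$

This is Theorem 4.3 of Ryzhov (2016a), the version to which our theorem numbers and comparisons refer. It links the LTM to the optimal computing budget allocation of Chen et al. (2008).

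The existing route to (1) has two stages. First, martingale convergence arguments show that every alternative is simulated infinitely often. The ratios are then obtained by appeal to a modification of a separate analysis of expected improvement (EI) in ranking and selection (Ryzhov, 2015, 2016b). Li & Gao (2022) later rederived the analogous ratios for the knowledge gradient policy, by proving a polynomial lower bound on the sample sizes and then finite-time bounds on their ratios. These analyses must handle policies that compare each alternative with a moving reference value, so that simulating one alternative can change the criteria of the others.

In the LTM the reference value is fixed, and we show that this removes the need for either stage. On a logarithmic scale, the policy always picks the smallest of $M$ scores, each of which grows linearly in its own sample size when the alternative is off target. The largest winning score observed so far is trapped between two quantities that involve only one alternative, and that alternative can be any of the $M$. Dividing by its sample size gives (1).

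The devices used here have precedents. The closest is in Ouhamma et al. (2021), who prove finite-time error bounds for index policies in thresholding bandits by studying the maximum over time of the smallest index. This is our quantity $H^n$. Comparing indices at the last time an arm was pulled is a standard bandit technique, used for thresholding by Locatelli et al. (2016). Li et al. (2023) analyze greedy selection through the times at which individual alternatives cross a common boundary. Related ideas include the prevailing charge of Weber (1992) and the min-max inequality for divisor methods of apportionment (Balinski & Young, 1982). Our final division step is the one used to prove the strong law for renewal counting processes. We claim none of these devices as new. What we add is the observation that they give a complete proof of (1) in a few lines.

Our contributions are as follows. 1) We prove (1) and the consistency of the LTM together, using no earlier result on the LTM or EI, and with no martingale theory, concentration bounds or preliminary rate of exploration. 2) We show that normality of the output is unnecessary: convergence of the output averages suffices, provided that $\mu_x$ and $\mu_y$ are not both equal to $c$. 3) For i.i.d. output with finite variance and at least one alternative exactly on target, we show that each off-target alternative satisfies $N_x^n\sim\lambda_x^2(\mu_x-c)^{-2}\log n$ almost surely. Ryzhov (2016a) states the order $O(\log n)$ for normal output with one alternative on target.

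Section 2 sets out the model and the policy. Section 3 proves (1), Section 4 treats alternatives that are on target, and Section 5 concludes.

## 2 Targeting and selection

Section 2.1 describes the learning model, with beliefs indexed by each alternative's own sample size. Section 2.2 defines the LTM in this notation.

### 2.1 Learning model

There are $M<\infty$ alternatives and a target $c\in\mathbb R$. In the *Bayesian model*, the means $\mu_x\sim\mathcal N(\theta_x^0,(\sigma_x^0)^2)$ are independent, with $0<\sigma_x^0<\infty$. Given the means, the outputs $W_{x,j}\sim\mathcal N(\mu_x,\lambda_x^2)$, $j\ge1$, are independent, and $0<\lambda_x<\infty$ is known. In the *frequentist model*, the means are fixed numbers, and the non-informative choice $\sigma_x^0=\infty$ is also permitted.

The $j$th simulation of $x$ reveals $W_{x,j}$. Drawing all outputs in advance in this way does not change the law of the experiment, because, given the means, the next unread output of each alternative is independent of the history (see also Section 4.6 of Lattimore & Szepesvári, 2020).

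After $k$ simulations of $x$, the posterior standard deviation and mean are given by

$$
\sigma_x(k)^{-2}=(\sigma_x^0)^{-2}+k\lambda_x^{-2},\qquad
\theta_x(k)=\sigma_x(k)^2\Big((\sigma_x^0)^{-2}\theta_x^0+\lambda_x^{-2}\sum_{j=1}^kW_{x,j}\Big). \tag{2}
$$

In both models, the strong law of large numbers, applied conditionally on the means, shows that almost surely

$$
\frac1k\sum_{j=1}^kW_{x,j}\to\mu_x\qquad\text{for every }x. \tag{3}
$$

### 2.2 The local time method

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put $f(z)=z\Phi(z)+\phi(z)$. The local time index of $x$ after $k$ simulations is

$$
\ell_x(k)=2\sigma_x(k)f(-z_x(k)),\qquad z_x(k)=\frac{|\theta_x(k)-c|}{\sigma_x(k)},
$$

with $\ell_x(0)=\infty$ if $\sigma_x^0=\infty$. At time $n=0,1,\dots$, the LTM simulates an alternative $x^n$ that maximizes $\ell_x(N_x^n)$, where $N_x^n=\#\{m<n:x^m=x\}$. Ties may be broken in any way.

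We work with the *score* $g_x(k)=-\log\ell_x(k)$. Since $f>0$, as (6) below shows, no score equals $+\infty$. The policy can then be written as

$$
x^n\in\arg\min_x g_x(N_x^n). \tag{4}
$$

## 3 Asymptotic behaviour of the local time method

Section 3.1 finds the growth rate of one score, with no reference to the policy. Section 3.2 converts these rates into sampling ratios. Both arguments take place on a fixed sample path. Throughout, we write

$$
a_x=\frac{(\mu_x-c)^2}{2\lambda_x^2}.
$$

### 3.1 Growth of the scores

**Proposition 3.1.** *If (3) holds, then, as $k\to\infty$,*

$$
g_x(k)=\tfrac12z_x(k)^2+\tfrac12\log k+O\big(1+z_x(k)\big). \tag{5}
$$

*Moreover, $g_x(k)\to\infty$ and $g_x(k)/k\to a_x$.*

**Proof:** For $z\ge0$,

$$
f(-z)=\int_0^\infty u\,\phi(z+u)\,du=\phi(z)\int_0^\infty e^{-zu}\,ue^{-u^2/2}\,du. \tag{6}
$$

The function $ue^{-u^2/2}$ is a probability density on $(0,\infty)$ with mean $\sqrt{\pi/2}<2$. The last integral is therefore at most $1$, and at least $e^{-2z}$ by Jensen's inequality. Thus $-\log f(-z)=z^2/2+O(1+z)$ uniformly in $z\ge0$. By (2), we have $k\sigma_x(k)^2\to\lambda_x^2$, and (5) follows.

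Since $z^2/2-C(1+z)$ is bounded below for any constant $C$, (5) gives $g_x(k)\to\infty$. Finally, (2) and (3) give $\theta_x(k)\to\mu_x$, so $z_x(k)^2/k\to2a_x$. Dividing (5) by $k$ completes the proof. □

### 3.2 Consistency and sampling ratios

We now prove the main theorem.

**Theorem 3.1.** *Run the LTM on any output sequences satisfying (3). Then $N_x^n\to\infty$ for every $x$, and*

$$
\lim_{n\to\infty}\frac{N_x^n}{N_y^n}=\frac{\lambda_x^2(\mu_y-c)^2}{\lambda_y^2(\mu_x-c)^2}\in[0,\infty]
$$

*whenever $\mu_x$ and $\mu_y$ are not both equal to $c$. In particular, (1) holds in the Bayesian model.*

**Proof:** Let

$$
H^n=\max_{m\le n}\ \min_y g_y(N_y^m)
$$

be the largest winning score up to time $n$. For every $x$,

$$
g_x(N_x^n-1)\ \le\ H^n\ \le\ \max_{k\le N_x^n}g_x(k), \tag{7}
$$

where the left inequality applies once $N_x^n\ge1$. The left inequality holds because, by (4), $g_x(N_x^n-1)$ was the winning score when $x$ was last chosen before time $n$. The right inequality holds because the winning score at any time $m\le n$ is at most $g_x(N_x^m)$, and $N_x^m\le N_x^n$.

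Some alternative is chosen infinitely often. Its score tends to infinity, so the left inequality gives $H^n\to\infty$. The right inequality then forces $N_x^n\to\infty$ for every $x$.

Now divide (7) by $N_x^n$. The left side tends to $a_x$ by Proposition 3.1. For any $\varepsilon>0$, that proposition also gives a constant $C$ such that $g_x(k)\le(a_x+\varepsilon)k+C$ for all $k\ge0$, so the right side has upper limit at most $a_x+\varepsilon$. Hence

$$
\frac{H^n}{N_x^n}\to a_x\qquad\text{for every }x. \tag{8}
$$

Since $H^n>0$ for large $n$, we may divide (8) for $y$ by (8) for $x$. This gives $N_x^n/N_y^n\to a_y/a_x$ unless $a_x=a_y=0$, which is the stated limit.

In the Bayesian model, almost surely (3) holds and $\mu_x\ne c$ for all $x$, so (1) follows. □

The theorem also holds almost surely in the frequentist model. The only case left out is the one in which the right side of (1) reads $0/0$. Because only (3) was used, the output may be non-normal, and the numbers $\lambda_x^2$ supplied to the policy need not be the true variances.

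The asymptotic optimality of the LTM (Theorem 4.2 of Ryzhov, 2016a) is a direct consequence. Let $\mathbb E^n$ denote conditional expectation given the first $n$ decisions and observations.

**Corollary 3.1.** *In the Bayesian model, under the LTM,*

$$
\lim_{n\to\infty}\mathbb E\min_x\mathbb E^n\big[(\mu_x-c)^2\big]=\mathbb E\min_x(\mu_x-c)^2 .
$$

**Proof:** Put $Y_x=(\mu_x-c)^2$. Since $N_x^n\to\infty$,

$$
\mathbb E^nY_x=(\theta_x(N_x^n)-c)^2+\sigma_x(N_x^n)^2\to Y_x\qquad\text{almost surely.}
$$

These variables are nonnegative and all have the same finite mean as $Y_x$, so the convergence also holds in $L^1$ by Scheffé's lemma. It remains to note that $|\min_x\mathbb E^nY_x-\min_xY_x|\le\sum_x|\mathbb E^nY_x-Y_x|$. □

## 4 Alternatives that match the target

This section is not needed for (1). If $\mu_y=c$, Theorem 3.1 shows that every off-target alternative receives a vanishing fraction of the budget. Inequality (7) also tells us how small this fraction is. We use the law of the iterated logarithm (Hartman & Wintner, 1941): the partial sums of i.i.d. variables with mean zero and finite variance are almost surely $O(\sqrt{k\log\log k})$.

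**Theorem 4.1.** *Let the means be fixed, and let the outputs of each $x$ be i.i.d. with mean $\mu_x$ and finite variance. Suppose that at least one alternative has mean $c$. Then, under the LTM, almost surely,*

$$
\lim_{n\to\infty}\frac{N_x^n}{\log n}=\frac{\lambda_x^2}{(\mu_x-c)^2}\qquad\text{for every }x\text{ with }\mu_x\ne c.
$$

**Proof:** Condition (3) holds almost surely, so (5), (7) and (8) are available and all sample sizes tend to infinity. If $\mu_y=c$, then (2) gives

$$
z_y(k)=\sigma_y(k)\,\Big|(\sigma_y^0)^{-2}(\theta_y^0-c)+\lambda_y^{-2}\sum_{j=1}^k(W_{y,j}-c)\Big|=O\big(\sqrt{\log\log k}\big)
$$

almost surely. By (5), $g_y(k)/\log k\to1/2$. In particular, for each $\varepsilon>0$ there is a constant $C$ such that $g_y(k)\le(\frac12+\varepsilon)\log(1+k)+C$ for all $k\ge0$. Dividing (7) by $\log N_y^n$ now yields

$$
\frac{H^n}{\log N_y^n}\to\frac12\qquad\text{for every }y\text{ with }\mu_y=c. \tag{9}
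$$

Thus $H^n=O(\log n)$, and (8) shows that every off-target sample size is $O(\log n)$. The largest sample size lies between $n/M$ and $n$, so for large $n$ it belongs to an on-target alternative. As there are finitely many such alternatives, (9) gives $H^n/\log n\to1/2$. Combining this with (8), we obtain $N_x^n/\log n\to1/(2a_x)$ whenever $a_x>0$. □

## 5 Conclusion

The sampling ratios of the LTM rest on two facts. The score of alternative $x$ diverges with asymptotic slope $a_x$, and a policy that always picks the smallest score keeps all alternatives at a common level in the sense of (7). Consistency and the limiting ratios both follow from that inequality, as does the logarithmic allocation when an alternative is on target.

The proof uses the fact that a score changes only when its own alternative is simulated. It therefore does not replace the analyses of EI and the knowledge gradient in ranking and selection, where the reference value moves with the data.
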